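\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\top}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title[Sharp Ultimate Bounds for Sparse Packetized Predictive Control]
{Sharp Ultimate Bounds for Sparse Packetized Predictive Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a single-input LTI plant controlled over an erasure channel by
packets that minimize an $\ell^1/\ell^2$ cost function. Existing stability
results confine the state to a ball whose radius grows with the horizon $N$.
We show that, without disturbances, the smallest such radius tends to zero
for every reachable plant. For plants with no eigenvalue on the unit circle,
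we determine its exact order in the horizon, the dropout bound, the sparsity
weight and the disturbance level. The part caused by sparsity is exponentially
small in $N$, and the number of nonzero entries in a packet is bounded
independently of $N$. For all other plants we prove polynomial decay. The order
is exactly $N^{-d}$ when the spectral radius is one and all eigenvalues on the
unit circle have multiplicity $d$.
\end{abstract}

\maketitle

\section{Introduction}
Adding an $\ell^1$ penalty to a least squares problem is the standard convex
way to obtain a sparse solution. In feedback control the penalty has a side
effect. The optimal input vanishes near the origin, so that an unstable plant
is left there in open loop. The state can then only be driven to a
neighborhood of the origin, whose size measures the accuracy lost to sparsity.

This paper estimates that size for packetized predictive control (PPC), in
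which a buffer of $N$ planned inputs protects the loop against packet dropouts
\cite{Bem98,QueNes11}. Nagahara and Quevedo \cite{NagQue11} proposed to compute
the packets from a cost with state weight $Q$, terminal weight $P$ and
$\ell^1$ weight $\mu$. Their main theorem gives practical stability when $P$
solves a Riccati equation with input weight $r$ and at most $N-1$ consecutive
packets are lost. In the later version with {\O}stergaard
\cite[Theorem 9]{NagQueOst14}, the radius is
\begin{equation}\label{eq:old}
 \sqrt{\frac1{1-\rho}\left(\frac{\mu^2N}{4r\lambda_{\min}(Q)}+\frac14\right)}
\end{equation}
for a certain $\rho\in(0,1)$. Barforooshan, Nagahara and {\O}stergaard
\cite[Theorem 2]{BarNagOst21} extended the result to disturbances of size
$\bar w$. Their radius has a further term of order at least
$\bar w\|A^N\|\sum_{j<N}\|A^j\|$, where $A$ is the plant matrix. Both radii
exceed $1/2$ for every design, and for fixed weights they grow at least like
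$\sqrt N$.

We analyze the same controller, with at most $M-1\le N-1$ consecutive dropouts.
If $A$ is unstable and has no eigenvalue on the unit circle, we prove that the
best possible radius is of exact order
\begin{equation}\label{eq:intro}
 \mu\,\bigl(N(N-M+1)\bigr)^{\nu-1}\sigma^{-(2N-M)}
 +\bar w\sum_{j=0}^{M-1}\|A^j\| .
\end{equation}
Here $\sigma>1$ is the \emph{smallest} modulus of an unstable eigenvalue, and
$\nu$ is the largest multiplicity at that modulus. The transient decays at a
geometric rate per time step which does not depend on $N$, $M$ or $\mu$. We
also bound the support of the packets independently of $N$. Analytical sparsity
bounds were left as future work in \cite{NagQueOst14}. If $A$ has eigenvalues
on the unit circle and $\bar w=0$, we prove that the radius decays at least
polynomially in $N$, and we identify cases where the exponent is exact. These
results hold for every $N$ with the Riccati weight of \cite{NagQue11}, and for
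an arbitrary $P>0$ once $N$ is large.

Several other works are related. Grimm, Messina, Tuna and Teel
\cite{GriMesTunTee05} showed that long horizons give semiglobal practical
stability of predictive control without dropouts. We borrow their idea of
adding a storage function to the value function. The multistep results of
\cite{GruPanSeeWor10} assume that the optimal cost is at most a fixed multiple
of the minimal stage cost. This fails here for unstable plants, since near the
origin the infinite-horizon cost is linear in the unstable part of the state
while the minimal stage cost is quadratic. Asymptotic stability can be
recovered by changing the terminal ingredients \cite{Gal16}, which we do not
do. The contraction test of \cite{ShiGokDavBul26} for nonsmooth penalties needs
a stable plant. Finally, for a pure $\ell^1$ cost and hyperbolic dynamics,
optimal inputs are known to vanish after a finite time; see Oishi, Iwata and
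Nagahara \cite{OisIwaNag26} and, in continuous time, \cite{AgrKaz25}. Our
support bound adapts the costate argument of \cite{OisIwaNag26} to a cost that
also weights the state.

Section~\ref{sec:ppc} describes the networked loop and
Section~\ref{sec:design} the control packets. Section~\ref{sec:stability}
contains the two theorems and their proofs. Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
We write $\N_0=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $\|x\|_P^2=x^\T Px$, and $\log^+=\max\{\log,0\}$. We put
$\phi(s)\eq s+s^2$, and $\phi(x)\eq\phi(\|x\|)$ for a vector $x$. The letters
$C,c>0$ and $\gamma,\theta\in(0,1)$ denote constants that depend only on
$A,B,Q,P$ and may change between occurrences. For instance, $N\gamma^{N/2}$ may
be replaced by $C\gamma^N$ in an upper bound. We write $a\lesssim b$ for
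$a\le Cb$, $O(b)$ for a quantity of norm at most $Cb$, and $a\asymp b$ for
$a\lesssim b\lesssim a$. No such constant depends on $N$, $M$, $\mu$ or $\bar w$.

\section{Packetized Predictive Networked Control}
\label{sec:ppc}
The plant is
\begin{equation}\label{eq:plant}
 x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \|w(k)\|\le\bar w,\qquad k\in\N_0,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R$ and $(A,B)$ reachable. The setting of
\cite{NagQue11} is $\bar w=0$. At time $k$ the controller sends a packet
$U(x(k))=[u_0(x(k)),\dots,u_{N-1}(x(k))]^\T$. Packets arrive at the instants
$0=k_0<k_1<\cdots$, and all others are lost. The actuator plays out the most
recent packet, padded with zeros:
\[
 u(k)=u_{k-k_i}(x(k_i)),\qquad k_i\le k<k_{i+1}.
\]

Let $X_s$ and $X_u$ be the spectral subspaces of $A$ for the eigenvalues inside
and outside the unit circle. For an eigenvalue $\lambda$ on the circle, let
$X_\lambda\subset\mathbb C^n$ be its generalized eigenspace and $d_\lambda$ its
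algebraic multiplicity. We decompose vectors accordingly:
\[
 x=x^s+x^u+\sum_{|\lambda|=1}x^\lambda .
\]
Put $d\eq\min d_\lambda$ and $D\eq\max d_\lambda$. We call $A$
\emph{hyperbolic} if it has no eigenvalue on the circle, and then set $d=D=1$.
Reachability implies that each eigenvalue has a single Jordan block.

Let $A_u$ be the restriction of $A$ to $X_u$ and define
\[
 g_t\eq\|A_u^{-t}\|,\qquad t\in\N_0,
\]
with $g_t=0$ if $X_u=\{0\}$. Otherwise $g_t\asymp(t+1)^{\nu-1}\sigma^{-t}$, with
$\sigma$ and $\nu$ as in \eqref{eq:intro}. In both cases $g_t\lesssim\gamma^t$,
and $g_{t'}\lesssim g_t$ for $t'\ge t$.

A \emph{trajectory} is a sequence $(x_j,u_j)$ with $x_{j+1}=Ax_j+Bu_j$. For
$0\le j\le t$, every trajectory satisfies
\begin{equation}\label{eq:dich}
 x_j^s=A^jx_0^s+\sum_{i<j}A^{j-1-i}B^su_i,\qquad
 x_j^u=A_u^{j-t}x_t^u-\sum_{i=j}^{t-1}A_u^{j-i-1}B^uu_i .
\end{equation}

\section{Sparse Control Packet Design}
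\label{sec:design}
Fix $Q>0$, $P>0$ and $\mu>0$. Following \cite{NagQue11}, the packet $U(x)$ is
the minimizer of
\[
 J_N(U,x)\eq\|x_N\|_P^2+\sum_{j=0}^{N-1}\bigl(\|x_j\|_Q^2+\mu|u_j|\bigr)
\]
over trajectories with $x_0=x$. Since $B\ne0$, the cost is strongly convex in
$U$, so $U(x)$ is unique and continuous in $x$. We denote the minimum by
$V_N(x)$ and set $V_0(x)=\|x\|_P^2$. The optimal trajectory, with $u_N\eq0$, is
called the \emph{plan} from $x$. Its cost-to-go $T_j\eq V_{N-j}(x_j)$ is
nonincreasing in $j$. We call $P$ a \emph{Riccati weight} if, for some $r>0$,
\begin{equation}\label{eq:ARE}
 P=A^\T PA-A^\T PB(B^\T PB+r)^{-1}B^\T PA+Q .
\end{equation}

Write $Q_j=Q$ for $j<N$ and $Q_N=P$, and define the costate
$p_j\eq2\sum_{i=j}^N(A^\T)^{i-j}Q_ix_i$. A trajectory is optimal if and only if,
for all $j<N$,
\begin{equation}\label{eq:kkt}
 |B^\T p_{j+1}|\le\mu,\qquad u_jB^\T p_{j+1}=-\mu|u_j| .
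\end{equation}
In particular, $U(x)=0$ exactly on the dead zone
\begin{equation}\label{eq:dead}
 \Omega\eq\Bigl\{x:\ 2\Bigl|\sum_{i=j+1}^N(A^{i-j-1}B)^\T Q_iA^ix\Bigr|\le\mu
 \ \text{ for all } j<N\Bigr\},
\end{equation}
which is a neighborhood of the origin.

\begin{rem}\label{rem:scale}
Dividing states, inputs and disturbances by $\mu$ turns the closed loop into the
one with $\mu=1$ and the same $Q$ and $P$. We therefore take $\mu=1$ in all
lemmas and proofs.
\end{rem}

\section{Stability Analysis of $\ell^1/\ell^2$ PPC}
\label{sec:stability}
We first bound a single plan, for an arbitrary plant. We then study the closed
loop, treating hyperbolic plants and plants with unit-circle modes in turn.

\subsection{Bounds on a single plan}
A \emph{window} is a finite set $I$ of consecutive instants. For a trajectory,
put
\[
 E(I)\eq\sum_{i\in I}\bigl(\|x_i\|^2+|u_i|\bigr).
\]
For $z\in\mathbb C^n$, let $W(z)$ be the infimum of
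$\sum_{i\ge0}(\|x_i\|^2+|u_i|)$ over complex trajectories starting at $z$.
Superposition, deadbeat control and the zero input give, respectively,
\begin{equation}\label{eq:W}
 W(y+z)\le2W(y)+2W(z),\qquad W(z)\lesssim\phi(z),\qquad
 W(z^s)\lesssim\|z^s\|^2 .
\end{equation}
For real $y$ and $z$, take the real part of a trajectory from $y$, add the free
motion from $z$, and truncate. This shows that, for all $t\ge0$,
\begin{equation}\label{eq:VW}
 \|y+z\|^2\lesssim V_t(y+z)\lesssim W(y)+\sum_{l=0}^t\|A^lz\|^2 .
\end{equation}
The first two lemmas bound $W$ by the cost that any trajectory incurs on a
window. Let $\rho_h(z)\eq\max_{0\le l<h}\|A^lz\|$.

\begin{lem}[Unit-circle modes]\label{lem:circle}
Let $\lambda$ be an eigenvalue on the unit circle and $q=d_\lambda$. Consider
any trajectory, a window $I$ of $L$ instants, and $j\in I$.
\begin{enumerate}
\item[(a)] $\rho_L(x_j^\lambda)\lesssim L^{-1/2}E(I)^{1/2}+L^{q-1}E(I)$.
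\item[(b)] If $\varepsilon\ge\max\{E(I),L^{1-2q}\}$, then
$W(x_j^\lambda)\lesssim\varepsilon$ and
$\|x_j^\lambda\|\lesssim\varepsilon^{q/(2q-1)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $z=x_j^\lambda$. On $X_\lambda$ we have $A^lz=\lambda^l\pi(l)$ for all
integers $l$, where $\pi$ is a vector polynomial of degree less than $q$. If
$I'$ consists of $h\ge n$ consecutive integers and contains $0$, then
\begin{equation}\label{eq:poly}
 \sup_{|s|\le2h}\|\pi^{(m)}(s)\|\lesssim
 h^{-m}\Bigl(\frac1h\sum_{l\in I'}\|\pi(l)\|^2\Bigr)^{1/2},\qquad 0\le m\le n.
\end{equation}
Indeed, after a shift and rescaling by $h$, this is an equivalence of norms on
polynomials of degree less than $n$. It is uniform in $h$ because the Gram
matrices of the monomials on the grids $\{0,1/h,\dots,1-1/h\}$ are positive
definite and converge to the Gram matrix in $L^2(0,1)$.

(a) The claim is trivial for $L<n$. For $i\in I$, variation of constants gives
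$\|x_i^\lambda-A^{i-j}z\|\lesssim L^{q-1}E(I)$. Now apply \eqref{eq:poly} with
$I'=I-j$ and $m=0$.

(b) Let $h=\lfloor\varepsilon^{-1/(2q-1)}\rfloor\le L$. If $h<n$, then
$\varepsilon\gtrsim1$, and both claims follow from $\|z\|^2\lesssim\varepsilon$
and \eqref{eq:W}. Otherwise $\varepsilon\asymp h^{1-2q}$. Part (a), applied to a
subwindow of $h$ instants containing $j$, gives $\rho_h(z)\lesssim h^{-q}$. This
proves the second claim.

For the first claim we use the controller canonical form. Let $f$ be the row
vector with $fA^iB=0$ for $i<n-1$ and $fA^{n-1}B=1$. Let $\chi$ be the
characteristic polynomial of $A$ and $\mathsf S$ the forward shift. Every scalar
sequence $(o_l)$ defines a trajectory $(\xi,v)$ through
\[
 fA^i\xi_l=o_{l+i}\quad(0\le i<n),\qquad v=\chi(\mathsf S)o .
\]
Fix a smooth function $\beta$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$, and take $o_l=\lambda^l\beta(l/h)f\pi(l)$. Then $\xi_0=z$, the
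trajectory vanishes for $l\ge2h$, and $\|\xi_l\|\lesssim\rho_h(z)$ by
\eqref{eq:poly}. The operator $\chi(\mathsf S)$ has the factor
$(\mathsf S-\lambda)^q$, which takes the $q$-th difference of
$\beta(l/h)f\pi(l)$, up to a factor of modulus one. So \eqref{eq:poly} and the
Leibniz rule give $|v_l|\lesssim h^{-q}\rho_h(z)$. Hence
\[
 W(z)\lesssim h\rho_h(z)^2+h^{1-q}\rho_h(z)\lesssim h^{1-2q}
 \lesssim\varepsilon. \qedhere
\]
\end{proof}

Let $x^{<q}$ be the sum of the components $x^\lambda$ with $d_\lambda<q$. It is
real when $x$ is real, and $x^{<d}=0$.

\begin{lem}[Cost of a window]\label{lem:window}
For any trajectory, any window $I=\{t,\dots,t+L-1\}$ and any integer
$q\in[d,D]$,
\[
 \|x_t^u\|+W(x_t-x_t^{<q})\lesssim E(I)+L^{1-2q}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:dich},
$\|x_t^u\|\lesssim g_{L-1}E(I)^{1/2}+E(I)\lesssim E(I)+g_{L-1}^2$, and
$g_{L-1}^2\lesssim L^{1-2q}$. Since $\|x_t\|^2\le E(I)$, the required bounds on
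$W(x_t^u)$ and $W(x_t^s)$ follow from \eqref{eq:W}. For $d_\lambda\ge q$, use
Lemma~\ref{lem:circle}(b) with $\varepsilon=E(I)+L^{1-2q}$. Then add the
components using \eqref{eq:W}.
\end{proof}

\begin{lem}[Decay of sequences]\label{lem:seq}
Let $\eta\ge0$. Let $(\tau_j)$ be a finite or infinite nonnegative sequence such
that $\tau_{j+L}\le\theta\tau_j+C(L^{1-2d}+\eta)$ for all $j\ge0$ and $L\ge1$
in its range. Then
\[
 \tau_j\lesssim\gamma^j\tau_0+(j+1)^{1-2d}+\eta .
\]
\end{lem}
\begin{proof}
Replacing $\tau_j$ by $\max\{\tau_j-C\eta/(1-\theta),0\}$, we may take $\eta=0$.
The case $L=1$ gives $\tau_j\le\theta^j\tau_0+C$. Fix $j\ge1$ and let
$i=\lfloor j/2\rfloor$. If $\theta^i\tau_0\ge1$, then
$\tau_j\lesssim\theta^i\tau_0$ and we are done.

Otherwise $\tau_{i+t}\lesssim1$ for all $t\ge0$. Put
$b_t=t^{2d-1}\tau_{i+t}$ and choose $\delta\in(0,1)$ with
$\theta'\eq\theta(1-\delta)^{1-2d}<1$. For $t\ge1/\delta$, the hypothesis with
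$L=\lfloor\delta t\rfloor$ gives $b_t\le\theta'b_{t-L}+C$. By induction
$b_t\lesssim1$ for all $t$. Take $t=j-i$.
\end{proof}

The next proof uses the hole-filling argument of elliptic regularity theory
\cite{Wid71}.

\begin{lem}[Open-loop bound]\label{lem:open}
The plan from $x$ satisfies, for $0\le j\le N$,
\begin{gather*}
 T_j\le\theta^jV_N(x)+C,\qquad T_j\lesssim\gamma^j\|x\|^2+(j+1)^{1-2d},\\
 \|x_j\|+|u_j|\lesssim\gamma^j\|x\|+(j+1)^{-1/2}.
\end{gather*}
\end{lem}
\begin{proof}
For $j+L\le N$, inequality \eqref{eq:VW} and Lemma~\ref{lem:window} with $q=d$
give $T_j\le C(T_j-T_{j+L}+L^{1-2d})$, where we may take $C>1$. Thus
$T_{j+L}\le\theta T_j+L^{1-2d}$ with $\theta=1-1/C$. Taking $L=1$ proves the
first bound. The second follows from Lemma~\ref{lem:seq} and
$T_0\lesssim\phi(x)\lesssim1+\|x\|^2$. The third follows from
$\|x_j\|^2\lesssim T_j$ and, for $j<N$, from $Bu_j=x_{j+1}-Ax_j$.
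\end{proof}

For a plan we use the further notation
\begin{equation}\label{eq:y}
 \zeta\eq x_N^u,\qquad y_j\eq x_j-A_u^{j-N}\zeta .
\end{equation}
The pair $(y_j,u_j)$ is again a trajectory. By \eqref{eq:dich},
\begin{equation}\label{eq:ybound}
 \|y_j\|\lesssim\gamma^j\|x\|+\sum_{i=0}^{N}\gamma^{|i-j|}|u_i|
 +\sum_\lambda\|x_j^\lambda\| .
\end{equation}

\begin{lem}[Terminal state]\label{lem:term}
The plan from $x$ satisfies
\[
 \|x_N\|\lesssim g_N+\gamma^N\|x\|
 +\sum_{j=0}^N\gamma^{N-j}\Bigl(|u_j|+\sum_\lambda\|x_j^\lambda\|\Bigr).
\]
\end{lem}
\begin{proof}
For bounded $N$ we have $\|x_N\|^2\lesssim J_N(0,x)\lesssim\|x\|^2$, so assume
that $N$ is large. By reachability there is a trajectory $(\xi,v)$ with
$\xi_0=0$, with $\xi_j=A_u^{j-N}\zeta$ and $v_j=0$ for $j\ge n$, and with
$\|v\|_1+\sum_{j<n}\|\xi_j\|\lesssim g_N\|\zeta\|$. By \eqref{eq:kkt},
\[
 2\sum_{j=0}^Nx_j^\T Q_j\xi_j=\sum_{j<N}v_jB^\T p_{j+1}\le\|v\|_1 .
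\]
Substituting $x_j=A_u^{j-N}\zeta+y_j$, we obtain
\[
 \|\zeta\|_P^2\lesssim g_N\|\zeta\|+g_N^2\|\zeta\|^2
 +\|\zeta\|\sum_{j=0}^N\gamma^{N-j}\|y_j\| .
\]
For large $N$ the middle term is absorbed on the left. The claim now follows
from $x_N=\zeta+y_N$ and \eqref{eq:ybound}.
\end{proof}

The last general lemma will handle disturbances and short horizons. Its second
part uses the terminal-weight argument of \cite{NagQue11}.

\begin{lem}[Perturbations and Riccati weights]\label{lem:pert}
For all $y,e\in\R^n$,
\begin{equation}\label{eq:pert}
 V_N(y+e)\le V_N(y)+C\|e\|\,(1+\|y\|+\|e\|).
\end{equation}
If $P$ is a Riccati weight, then the plan from $x$ satisfies
\begin{equation}\label{eq:coarse}
 V_N(x_j+e)\le\gamma^jV_N(x)+C\bigl(N+\phi(e)\bigr),\qquad1\le j\le N .
\end{equation}
\end{lem}
\begin{proof}
The states of the plan from $y$ are $O(1+\|y\|)$ by Lemma~\ref{lem:open}. Adding
a deadbeat trajectory from $e$, truncated if $N<n$, gives \eqref{eq:pert}.

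Let $K=-(B^\T PB+r)^{-1}B^\T PA$. Equation \eqref{eq:ARE} and the inequality
$|u|\le ru^2+1/(4r)$ give
$\|z\|_Q^2+|Kz|+\|(A+BK)z\|_P^2\le\|z\|_P^2+1/(4r)$. Hence
$V_{t+1}\le V_t+1/(4r)$, and Lemma~\ref{lem:open} yields
$V_N(x_j)\le\theta^jV_N(x)+CN$. Moreover, for any fixed $\varepsilon>0$,
\begin{equation}\label{eq:young}
 C\|e\|(1+\|x_j\|+\|e\|)\le\varepsilon\gamma^j\|x\|^2+C_\varepsilon\phi(e),
\end{equation}
because $\|x_j\|\lesssim\gamma^j\|x\|+1$. With $\varepsilon$ small,
\eqref{eq:pert} and \eqref{eq:young} give \eqref{eq:coarse}.
\end{proof}

\subsection{Hyperbolic plants}
Throughout this subsection $A$ is hyperbolic.

\begin{lem}[Support of the packets]\label{lem:support}
The plan from $x$ has $u_j=0$ for all $j\ge C(1+\log^+\|x\|)$. Moreover,
\begin{equation}\label{eq:sharpplan}
 |u_j|+\|y_j\|\lesssim\gamma^j\|x\|,\qquad
 \|\zeta\|\lesssim g_N+\gamma^N\|x\| .
\end{equation}
\end{lem}
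\begin{proof}
Let $s\in(0,1]$. By Lemma~\ref{lem:open}, there is an integer
$t\le C_s(1+\log^+\|x\|)$ such that $\|x_j\|\le s$ for $t\le j\le N$. We may
assume $t+n\le N$, since otherwise the support claim is vacuous. For $t\le j<N$,
the definition of the costate gives $p_{j+1}^\T B^s=O(s)$ and
\[
 p_t^\T A_u^{t-j-1}B^u=p_{j+1}^\T B^u+2\sum_{i=t}^jx_i^\T QA_u^{i-j-1}B^u .
\]
Therefore
\begin{equation}\label{eq:costate}
 B^\T p_{j+1}=p_t^\T A_u^{t-j-1}B^u+O(s).
\end{equation}
The vectors $A_u^{-l}B^u$, $1\le l\le n$, span $X_u$. Using \eqref{eq:kkt} and
\eqref{eq:costate} for $j=t,\dots,t+n-1$, we find
$|p_t^\T z|\lesssim\|z\|$ for all $z\in X_u$. Then \eqref{eq:costate} gives
$|B^\T p_{j+1}|\le C(g_{j+1-t}+s)$, with $C$ independent of $s$. Fix $s$ with
$Cs\le1/2$. Once $j-t$ exceeds a constant, we have $|B^\T p_{j+1}|<1$, and so
$u_j=0$.

If $\|x\|\le1$, the support has bounded length and
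$|u_j|\le V_N(x)\lesssim\|x\|$. If $\|x\|>1$, then
$|u_j|\lesssim\gamma^j\|x\|+1$, and $u_j\ne0$ forces $1\lesssim e^{-j/C}\|x\|$.
In both cases $|u_j|\lesssim\gamma^j\|x\|$. The other bounds follow from
\eqref{eq:ybound} and Lemma~\ref{lem:term}.
\end{proof}

Near the origin the stage cost guarantees only a quadratic decrease of $V_N$. A
storage function supplies a linear one. For an $A$-invariant subspace
$Z\subset X_u$ and a small constant $\kappa>0$, define
\[
 \psi_Z(x)\eq\kappa\sum_{i\ge0}\|A^ix^s\|
 -\kappa\sum_{i\ge1}\dist(A_u^{-i}x^u,Z).
\]
This function is $C\kappa$-Lipschitz, and
$\psi_Z(Ax)=\psi_Z(x)-\kappa\|x^s\|-\kappa\dist(x^u,Z)$. Thus, for $\kappa$
small,
\begin{gather}
 \psi_Z(Ax+Bu)\le\psi_Z(x)-\kappa\dist(x,Z)+|u|,\label{eq:storage}\\
 \kappa\|x^s\|-C\kappa\dist(x^u,Z)\le\psi_Z(x)\le C\kappa\dist(x,Z).
 \label{eq:psibounds}
\end{gather}

\begin{lem}[Contracting property]\label{lem:contract}
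Let $\Phi\eq V_N+\psi_{\{0\}}+g_N^2$, with $\kappa$ small enough. Then
$\phi(x)\lesssim\Phi(x)\lesssim\phi(x)+g_N^2$. For all large $N$, the plan from
$x$ satisfies
\[
 \Phi(x_j+e)\le\gamma^j\Phi(x)+C\bigl(g_Ng_{N-j}+\phi(e)\bigr),
 \qquad 1\le j\le N,\quad e\in\R^n .
\]
\end{lem}
\begin{proof}
By \eqref{eq:dich},
$\|x^u\|\lesssim\|U(x)\|_1+g_N\|x_N\|\lesssim V_N(x)+g_N^2$. For small $\kappa$,
\eqref{eq:psibounds} then gives
$\Phi(x)\ge\frac12(V_N(x)+g_N^2)+\kappa\|x^s\|\gtrsim\phi(x)$. The upper bound on
$\Phi$ follows from \eqref{eq:W} and \eqref{eq:VW}.

Put $\Gamma=g_Ng_{N-j}$, so that $g_N^2\lesssim\Gamma\lesssim\gamma^N$. Apply
the inputs $u_j,\dots,u_{N-1},0,\dots,0$ from the state $y_j$. The resulting
states are $y_j,\dots,y_N$, followed by the free motion from $y_N\in X_s$. By
\eqref{eq:sharpplan}, $\|y_N\|\lesssim\gamma^N\|x\|$ and
\[
 \|y_i\|_Q^2-\|x_i\|_Q^2\le-2y_i^\T QA_u^{i-N}\zeta
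 \lesssim\gamma^N\|x\|\,\|\zeta\|\lesssim\gamma^N\phi(x).
\]
Summing over $i$ gives $V_N(y_j)\le T_j+C\gamma^N\phi(x)$. Also
$\|x_j-y_j\|\lesssim\Gamma+\gamma^N\|x\|$, so \eqref{eq:pert} yields
\[
 V_N(x_j)\le T_j+C\bigl(\Gamma+\gamma^N\phi(x)\bigr).
\]
Next, the definition of $T_j$ and \eqref{eq:storage} give
\[
 T_j\le V_N(x)-\|x\|_Q^2-\sum_{i<j}|u_i|,\qquad
 \psi_{\{0\}}(x_j)\le\psi_{\{0\}}(x)-\kappa\|x\|+\sum_{i<j}|u_i| .
\]
The input terms cancel on addition. For large $N$ we obtain
\[
 \Phi(x_j)\le\Phi(x)-c\,\phi(x)+C\Gamma\le\theta\Phi(x)+C\Gamma .
\]
On the other hand, $\|x_j\|\lesssim\gamma^j\|x\|+\Gamma$ gives
$\Phi(x_j)\le C\gamma^j\Phi(x)+C\Gamma$. There is a constant $\gamma_1<1$ with
$\min\{\theta,C\gamma^j\}\le\gamma_1^j$ for all $j\ge1$. This proves the claim
for $e=0$. The general case follows from \eqref{eq:pert}, \eqref{eq:young} and
the Lipschitz property of $\psi_{\{0\}}$.
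\end{proof}

We now show that the term $g_Ng_{N-j}$ is attained. When there are several
modes, the dead zone need not contain a suitable free motion. We therefore let
the slowest unstable modes grow while the controller holds down the others.

\begin{lem}[Slowly growing solutions]\label{lem:lower}
Let $X_u\ne\{0\}$. For all $N\ge1$ and $k\ge1$, there is a closed-loop solution
without dropouts or disturbances such that $\|x(0)\|\lesssim1$ and the plan from
$x(k)$ satisfies
\[
 \|x_j\|\gtrsim g_Ng_{N-j},\qquad0\le j\le N .
\]
\end{lem}
\begin{proof}
Let $Z$ be the real subspace spanned by the real and imaginary parts of the
eigenvectors whose eigenvalues have modulus $\sigma$ and multiplicity $\nu$. The
map $\Theta=\sigma(A|_Z)^{-1}$ is diagonalizable with eigenvalues of modulus
one, so it is an isometry for some norm $|\cdot|_*$ on $Z$. Expanding the Jordan
blocks gives, for $t\ge1$ and $\xi\in X_u$,
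\begin{equation}\label{eq:jordan}
 A_u^{-t}\xi=t^{\nu-1}\sigma^{-t}\bigl(\Theta^tR\xi+O(\|\xi\|/t)\bigr).
\end{equation}
Here $R$ is a real linear map from $X_u$ onto $Z$. It equals
$(-\lambda)^{1-\nu}(A-\lambda)^{\nu-1}/(\nu-1)!$ on the generalized eigenspace
of each of these eigenvalues $\lambda$, and vanishes on the other generalized
eigenspaces. Define
\[
 F(x)\eq\inf\Bigl\{\|v\|_1:\ v\in\ell^1,\
 x^u+\sum_{i\ge0}A_u^{-i-1}B^uv_i\in Z\Bigr\}.
\]
This is a seminorm, and $F(x)\asymp\dist(x^u,Z)$ by reachability. For small
$\kappa$, the function $\Lambda\eq F+\psi_Z$ satisfies
$\Lambda(x)\asymp\dist(x,Z)$ by \eqref{eq:psibounds}. Let $\Pi$ be the
orthogonal projection onto $Z$.

Let $\delta>0$ be small. All constants in Steps 1--3 are independent of
$\delta$. Assume first that $N\ge\delta^{-2}$, and put $b=\delta g_N^2$.

\emph{Step 1: one plan.} We claim that if $|\Pi x|_*\le b$ and
$\Lambda(x)\le b$, then
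\begin{equation}\label{eq:block}
 V_N(x)\le F(x)+C\delta b,\qquad \Lambda(x_1)\le\theta\Lambda(x)+C\delta b .
\end{equation}
Note that $\|x\|\lesssim b$. Choose $v$ with $\|v\|_1\le F(x)+\delta b$ such
that $z=x^u+\sum_iA_u^{-i-1}B^uv_i$ lies in $Z$. Then $\|z\|\lesssim b$. Since
$R$ is onto, \eqref{eq:jordan} provides $\xi\in X_u$ with
$\|\xi\|\lesssim b/g_N$ and $A_u^{-N}\xi=z+O(b/N)$. Changing the first $n$
entries of $v$ by $O(b/N)$, we arrange that
\[
 x^u+\sum_{i\ge0}A_u^{-i-1}B^uv_i=A_u^{-N}\xi .
\]
Under the input $v$, the unstable part of the state at time $j$ is
$A_u^{j-N}\xi-\sum_{i\ge j}A_u^{j-i-1}B^uv_i$. Hence the norms of the states up
to time $N$ sum to $O(\|\xi\|+\|x\|+\|v\|_1)=O(b/g_N)$. The quadratic part of
the cost is thus $O(b^2/g_N^2)=O(\delta b)$, which proves the first inequality
in \eqref{eq:block}.

In particular, the plan from $x$ has $\|\zeta\|^2\lesssim b$. By
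\eqref{eq:jordan},
$F(A_u^{1-N}\zeta)\lesssim g_N\sqrt b/N\le\delta b$. Using \eqref{eq:dich} and
$\|U(x)\|_1\le V_N(x)$, we get
\[
 F(x_1)\le\sum_{i\ge1}|u_i|+F(A_u^{1-N}\zeta)\le F(x)-|u_0|+C\delta b .
\]
Adding \eqref{eq:storage} proves the second inequality.

\emph{Step 2: the initial state.} Fix $z\in Z$ with $|z|_*=b$, and start the
dropout-free loop at $x(0)=sz$, $s\in[0,1]$. The quantity
$\max_{0\le i\le k}|\Pi x(i)|_*$ is continuous in $s$. It vanishes at $s=0$ and
is at least $b$ at $s=1$, so we can choose $s$ for which it equals $b$. Since
$\Lambda(x(0))=0$, induction with \eqref{eq:block} gives
$\Lambda(x(i))\le C\delta b/(1-\theta)\le b$ for all $i\le k$, provided $\delta$
is small. Then $\dist(x(i),Z)\lesssim\delta b$ and
$|u(i)|\le V_N(x(i))\lesssim\delta b$. Consequently,
\[
 |\Pi x(i+1)|_*\ge\sigma|\Pi x(i)|_*-C\delta b .
\]
If $C\delta<\sigma-1$, the maximum cannot be attained at any $i<k$. Hence
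$|\Pi x(k)|_*=b$.

\emph{Step 3: the plan from $x=x(k)$.} From $V_N(x)\lesssim\delta b$ we get
$\|U(x)\|_1\lesssim\delta b$ and $\|\zeta\|\lesssim\delta g_N$. By
\eqref{eq:dich}, $A_u^{-N}\zeta=\Pi x+O(\delta b)$. Comparing with
\eqref{eq:jordan}, we obtain $b\lesssim g_N\|R\zeta\|+b/N+\delta b$. For small
$\delta$ it follows that $\|R\zeta\|\asymp\|\zeta\|\asymp\delta g_N$. Therefore
$\|A_u^{-t}\zeta\|\gtrsim\delta g_Ng_t$ for all $t\ge0$: use \eqref{eq:jordan}
for $t$ above a constant, and invertibility of $A_u$ for the remaining $t$.
Finally, \eqref{eq:dich} and $g_N\lesssim g_{N-j}$ give
\[
 \|x_j^u\|\ge c\delta g_Ng_{N-j}-C\delta^2g_N^2\gtrsim\delta g_Ng_{N-j}
\]
for small $\delta$. Fixing $\delta$ proves the lemma for $N\ge\delta^{-2}$.

For each of the finitely many remaining $N$, choose a nonzero $z\in X_u$ so
small that $A_u^{-i}z\in\Omega$ for all $i\ge0$. Then $x(0)=A_u^{-k}z$ gives
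$x(k)=z$, whose plan is $x_j=A^jz$. This proves the claim for these $N$ after
adjusting the constant.
\end{proof}

To pass to the networked loop we bound the time between receptions.

\begin{ass}[Packet dropouts]\label{ass:drop}
There is an integer $M\in[1,N]$ such that $k_{i+1}-k_i\le M$ for all $i\in\N_0$.
\end{ass}

The choice $M=N$ is the assumption of \cite{NagQue11,NagQueOst14,BarNagOst21},
and $M=1$ means that no packet is lost. We define the \emph{ultimate bound}
\begin{equation}\label{eq:Delta}
 \Delta^\star\eq\sup_{s>0}\ \limsup_{k\to\infty}\ \sup\|x(k)\| ,
\end{equation}
where the inner supremum runs over $\|x(0)\|\le s$, all dropout patterns
satisfying Assumption~\ref{ass:drop}, and all disturbances bounded by $\bar w$.
Thus $\Delta^\star$ is the least $\Delta$ for which $\|x(k)\|\le\Delta+o(1)$
uniformly over bounded initial states, dropouts and disturbances. This is the
form of estimate given in \cite[Theorem 1]{NagQue11}.

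\begin{thm}[Sharp practical stability of $\ell^1/\ell^2$ PPC]\label{thm:hyp}
Let $A$ be hyperbolic and let Assumption~\ref{ass:drop} hold. There is $N_0$,
depending only on $A,B,Q,P$, such that the following hold for all $N\ge N_0$,
$\mu>0$ and $\bar w\ge0$.
\begin{enumerate}
\item[(i)] Every closed-loop solution satisfies, for all $k\in\N_0$,
\[
 \|x(k)\|\lesssim\gamma^k\|x(0)\|+\mu\,g_Ng_{N-M}
 +\bar w\sum_{j=0}^{M-1}\|A^j\| .
\]
\item[(ii)] The residual has the best possible order:
\[
 \Delta^\star\asymp\mu\,g_Ng_{N-M}+\bar w\sum_{j=0}^{M-1}\|A^j\| .
\]
If $X_u\ne\{0\}$, this is the order \eqref{eq:intro}.
\item[(iii)] $u_j(x)=0$ whenever $j\ge C\bigl(1+\log^+(\|x\|/\mu)\bigr)$.
\end{enumerate}
If $P$ is a Riccati weight and $X_u\ne\{0\}$, one can take $N_0=1$.
\end{thm}
\begin{proof}
Part (iii) is Lemma~\ref{lem:support}. Put $\Gamma=g_Ng_{N-M}$ and
$\omega=\bar w\sum_{j<M}\|A^j\|$. For $1\le j\le k_{i+1}-k_i$ we have
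$x(k_i+j)=x_j+e$, where $x_j$ belongs to the plan from $x(k_i)$ and
$\|e\|\le\omega$. Since $g_{N-j}\lesssim g_{N-M}$, iterating
Lemma~\ref{lem:contract} over the receptions gives
\[
 \Phi(x(k))\le\gamma^k\Phi(x(0))+\frac{C}{1-\gamma}
 \bigl(\Gamma+\phi(\omega)\bigr).
\]
The bounds on $\Phi$ and the superadditivity of $\phi$ then yield
\[
 \phi(x(k))\lesssim\gamma^k\phi(x(0))+\Gamma+\phi(\omega)
 \le\phi\bigl(\gamma^{k/2}\|x(0)\|+\Gamma+\omega\bigr).
\]
As $C\phi(s)\le\phi(Cs)$ for $C\ge1$, this proves (i) for large $N$.

Suppose that $P$ is a Riccati weight, $X_u\ne\{0\}$, and $N$ is one of the
finitely many remaining horizons. Iterating \eqref{eq:coarse} in the same way
gives $\|x(k)\|\lesssim\gamma^k\|x(0)\|+1+\omega$. Here $\Gamma\asymp1$, so (i)
holds again.

The upper bound in (ii) follows from (i). For the lower bound, suppose first
that $X_u\ne\{0\}$. Take the solution of Lemma~\ref{lem:lower} up to time $k$
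and drop the next $M-1$ packets. Then $\|x(k+M)\|\gtrsim\Gamma$. Since $k$ is
arbitrary, $\Delta^\star\gtrsim\Gamma$.

Next, let the state be zero up to a reception at time $k$, and again drop $M-1$
packets. Then $x(k+M)=\sum_{j<M}A^jw(k+M-1-j)$. For some index $l$, the norms of
the $l$-th rows of $A^0,\dots,A^{M-1}$ sum to at least
$\frac1n\sum_{j<M}\|A^j\|$. Aligning the disturbances with these rows gives
$\Delta^\star\ge\omega/n$.
\end{proof}

For $\bar w=0$, parts (i) and (iii) show that after a transient every packet
vanishes outside a fixed number of leading entries. Increasing $N$ then reduces
the ultimate bound exponentially, even when $M=N$, while the number of values to
be transmitted stays bounded.

\subsection{Plants with unit-circle modes}
From now on $A$ has an eigenvalue on the unit circle, and $\bar w=0$.
Lemma~\ref{lem:open} bounds the terminal state only by $N^{1/2-d}$, apart from
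the transient. That is too weak, because the closed loop can replan $N$ times
within one horizon. The next lemma gains a factor $\sqrt N$ by treating the
multiplicities one at a time.

\begin{lem}[Refined terminal state]\label{lem:term2}
The plan from $x$ satisfies $\|x_N\|\lesssim\gamma^N\|x\|+N^{-d}$.
\end{lem}
\begin{proof}
The case $N=1$ follows from Lemma~\ref{lem:open}. For $N\ge2$ put
\[
 a=N^{-d},\qquad S(t)=T_{N-t},\qquad
 L_q=\lfloor(N/2)^{d/q}\rfloor\asymp a^{-1/q}\quad(d\le q\le D).
\]
Lemma~\ref{lem:open} gives
$\|x_N\|^2\lesssim S(L_d)\lesssim\gamma^N\|x\|^2+a^2L_d$. If the first term on
the right is the larger one, we are done. Otherwise the estimate
\begin{equation}\label{eq:ind}
 S(L_q)\lesssim a^2L_q
\end{equation}
holds for $q=d$. We prove it for all $q\le D$ by induction.

Whenever \eqref{eq:ind} holds, Lemma~\ref{lem:circle}(a) on the window
$\{N-L_q,\dots,N\}$ gives
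\begin{equation}\label{eq:free}
 \rho_{L_q+1}(x_j^\lambda)\lesssim a+a^2L_q^q\lesssim a
 \qquad\text{for } d_\lambda=q,\ \ N-L_q\le j\le N .
\end{equation}
Assume \eqref{eq:ind} for the indices $d,\dots,q-1$, and let
$L_q\le t\le L_{q-1}$. By \eqref{eq:free} for those indices, the free motion
from $z=x_{N-t}^{<q}$ remains $O(a)$ for $t$ steps. Apply \eqref{eq:VW} with
$y=x_{N-t}-z$, and Lemma~\ref{lem:window} with $L=L_q$. This gives
\[
 S(t)\lesssim S(t)-S(t-L_q)+L_q^{1-2q}+a^2t .
\]
Since $L_q^{1-2q}\lesssim a^2L_q$, we obtain $S(t-L_q)\le\theta S(t)+Ca^2t$. Use
this for $t=2L_q,\dots,mL_q$, where $m=\lfloor L_{q-1}/L_q\rfloor$. The result
is
\[
 S(L_q)\le\theta^{m-1}S(L_{q-1})+Ca^2L_q\sum_{i\ge2}i\theta^{i-2}
 \lesssim\bigl(\theta^{m-1}(m+1)+1\bigr)a^2L_q ,
\]
which completes the induction.

Now apply Lemma~\ref{lem:term}. For $j\ge N-L_D$ we have
$\|x_j^\lambda\|\lesssim a$ for every $\lambda$, and
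$|u_j|\le S(L_D)\lesssim a^2L_D\le a$. By Lemma~\ref{lem:open}, the earlier
indices contribute $O(N\gamma^N\|x\|+\gamma^{L_D})$. Finally,
$\gamma^{L_D}\lesssim L_D^{-D}\lesssim a$ and $g_N\lesssim a$.
\end{proof}

Define
\begin{equation}\label{eq:eta}
 \eta\eq N^{1-2d}+N^{-d}g_{N-M},
\end{equation}
and note that $\eta\lesssim N^{-d}$.

\begin{lem}[Cost of replanning]\label{lem:replan}
For $1\le j\le M$, the plan from $x$ satisfies
\[
 V_N(x_j)\le T_j+C\Bigl(\gamma^N\|x\|^2+\frac jN\,\eta\Bigr).
\]
\end{lem}
\begin{proof}
Suppose first that $j\le N/2$. Appending a zero input to a plan of horizon $t$
raises its cost by at most a constant times the squared norm of its terminal
state. So Lemma~\ref{lem:term2} gives
\[
 V_{t+1}(z)-V_t(z)\lesssim\gamma^t\|z\|^2+t^{-2d}.
\]
Take $z=x_j$, for which $\|z\|\lesssim\|x\|+1$, and sum over $t=N-j,\dots,N-1$.
This gives $V_N(x_j)-T_j\lesssim\gamma^N\|x\|^2+jN^{-2d}$, as required.

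Now let $j>N/2$ and $I=\{\lceil N/2\rceil,\dots,N\}$. By Lemma~\ref{lem:open},
$E(I)\lesssim\varepsilon\eq\gamma^N\|x\|^2+N^{1-2d}$.
Lemma~\ref{lem:circle}(b), \eqref{eq:W} and \eqref{eq:VW} give
$V_N(x_j)\lesssim\varepsilon+\|x_j^u\|$. By \eqref{eq:dich} and
Lemma~\ref{lem:term2},
\[
 \|x_j^u\|\lesssim g_{N-M}\|x_N\|+\varepsilon
 \lesssim g_{N-M}N^{-d}+\gamma^N(1+\|x\|^2)+\varepsilon .
\]
Hence $V_N(x_j)\lesssim\gamma^N\|x\|^2+\eta$, which suffices since $j/N>1/2$.
\end{proof}

\begin{thm}[Practical stability with unit-circle modes]\label{thm:circle}
Let $A$ have an eigenvalue on the unit circle, let $\bar w=0$, and let
Assumption~\ref{ass:drop} hold. There is $N_0$, depending only on $A,B,Q,P$,
such that the following hold for all $N\ge N_0$ and $\mu>0$, with $\eta$ as in
\eqref{eq:eta}.
\begin{enumerate}
\item[(i)] Every closed-loop solution satisfies, for all $k\in\N_0$,
\[
 \sum_{j=k}^{k+N-1}\bigl(\|x(j)\|^2+\mu|u(j)|\bigr)
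 \lesssim\gamma^k\|x(0)\|^2+\mu^2\bigl((k+1)^{1-2d}+\eta\bigr).
\]
\item[(ii)] $\Delta^\star\lesssim\mu\,\eta^{D/(2D-1)}$. In particular,
$\Delta^\star\lesssim\mu N^{-d/2}$.
\item[(iii)] If $X_u=\{0\}$ and $D=d$, then $\Delta^\star\asymp\mu N^{-d}$.
\item[(iv)] Let $d_\lambda=d$, and suppose that $X_\lambda+X_{\bar\lambda}$ is
orthogonal to the remaining spectral subspaces with respect to both $Q$ and $P$.
Then some closed-loop solution has $\|x(k)\|\gtrsim\mu N^{-d}$ for all $k$.
\end{enumerate}
If $P$ is a Riccati weight, one can take $N_0=1$.
\end{thm}
\begin{proof}
(i) Lemmas~\ref{lem:open} and \ref{lem:replan} give
$V_N(x_j)\le(\theta^j+C\gamma^N)V_N(x)+C$ for $1\le j\le M$. Fix
$\gamma_1\in(\max\{\theta,\gamma\},1)$. For large $N$ we have
$C\gamma^N\le(1-\theta/\gamma_1)\gamma_1^N$, and hence
$\theta^j+C\gamma^N\le\gamma_1^j$. Iterating over the receptions gives
\begin{equation}\label{eq:crude}
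 \|x(k)\|^2\lesssim\gamma^k\|x(0)\|^2+1 .
\end{equation}
For a Riccati weight and bounded $N$, \eqref{eq:crude} follows instead from
\eqref{eq:coarse}. The rest of the proof uses only \eqref{eq:crude}, with no
further restriction on $N$.

For $k_i\le k<k_{i+1}$, let $\tau_k=V_{N-(k-k_i)}(x(k))$ be the cost-to-go of
the buffered plan. At each step $\tau_k$ falls by the stage cost. At the
reception $k_{i+1}$ it also jumps. By Lemma~\ref{lem:replan} and
\eqref{eq:crude}, the jump is at most
\[
 C\Bigl(\gamma^{k_{i+1}}\|x(0)\|^2+\frac{k_{i+1}-k_i}{N}\,\eta\Bigr),
\]
where we used $k_i+N\ge k_{i+1}$ and $\gamma^N\lesssim\eta/N$. Let $L\le N$ and
$I=\{k,\dots,k+L-1\}$. The gaps between receptions that end in $(k,k+L]$ have
total length at most $2N$. Along the closed loop we therefore have
\begin{equation}\label{eq:balance}
 \tau_{k+L}+cE(I)\le\tau_k+C\bigl(\gamma^k\|x(0)\|^2+\eta\bigr).
\end{equation}
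The closed-loop solution is itself a trajectory, so \eqref{eq:VW} and
Lemma~\ref{lem:window} give $\tau_k\lesssim E(I)+L^{1-2d}$. Thus
\[
 \tau_{k+L}\le\theta\tau_k+C\bigl(L^{1-2d}+\eta+\gamma^k\|x(0)\|^2\bigr),
\]
and we may assume $\theta>\gamma$. The sequence
$\tilde\tau_k=\tau_k+C(\theta-\gamma)^{-1}\gamma^k\|x(0)\|^2$ satisfies
\[
 \tilde\tau_{k+L}\le\theta\tilde\tau_k+C(L^{1-2d}+\eta),\qquad 1\le L\le N .
\]
This extends to $L>N$ with a larger $C$: split $L$ into integers between $N/3$
and $N$, iterate, and use $N^{1-2d}\le\eta$. Lemma~\ref{lem:seq} now gives
$\tau_k\lesssim\gamma^k\|x(0)\|^2+(k+1)^{1-2d}+\eta$. Part (i) follows from
\eqref{eq:balance} with $L=N$.

(ii) By (i), we have $E(\{k,\dots,k+N-1\})\lesssim\eta$ for all large $k$,
uniformly over dropouts and bounded initial states. Recall that
$N^{1-2d}\le\eta\lesssim1$. Lemma~\ref{lem:circle}(b) gives
\[
 \|x^\lambda(k)\|\lesssim\eta^{d_\lambda/(2d_\lambda-1)}
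 \lesssim\eta^{D/(2D-1)},
\]
and Lemma~\ref{lem:window} gives $\|x^u(k)\|\lesssim\eta$. Since
$|u(k)|\lesssim\eta$ for large $k$, \eqref{eq:dich} and \eqref{eq:crude} show
that $\|x^s(k)\|\lesssim\eta$ eventually, with the same uniformity.

(iii), (iv) Let $d_\lambda=d$, and let $z\ne0$ be the real part of an
eigenvector for $\lambda$. Then $\|A^iz\|\asymp\|z\|$ for all $i\ge0$. Consider
the sums in \eqref{eq:dead} with $x=A^kz$. In case (iii) we have
$\|A^lB\|\lesssim(l+1)^{d-1}$. In case (iv) only the component of $B$ in
$X_\lambda+X_{\bar\lambda}$ contributes, and it obeys the same bound. In both
cases the sums are $O(N^d\|z\|)$. If $\|z\|=cN^{-d}$ with $c$ small, the free
motion $A^kz$ stays in $\Omega$ and is a closed-loop solution. This proves (iv)
and the lower bound in (iii). The upper bound in (iii) is part (ii) with
$\eta=N^{1-2d}$ and $D=d$.
\end{proof}

\begin{rem}\label{rem:gap}
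We have $\eta\asymp N^{1-2d}$ if $X_u=\{0\}$, if $d=1$, or if $N-M\ge C\log N$
for a large enough $C$. In these cases, part (i) bounds the eventual root mean
square of the state over any $N$ consecutive steps by $C\mu N^{-d}$. Every plant
covered by the theorem admits weights as in (iv), so no larger exponent is valid
for all weights. Outside case (iii), however, Theorem~\ref{thm:circle} does not
determine the exact order of $\Delta^\star$ for arbitrary given weights.
\end{rem}

\section{Design Examples}
\label{sec:examples}
For a first-order plant the ultimate bound can be computed exactly. Let
$A=a\ge1$, $B=1$ and $\bar w=0$, and put
\[
 H\eq Q\sum_{i=0}^{N-2}a^{2i}+Pa^{2N-2},\qquad \bar x\eq\frac{\mu}{2H}.
\]
Choose $u_0$ so that $x_1$ is the point of $[-\bar x,\bar x]$ closest to $ax$,
and set all later inputs to zero. Then $p_1=2Hx_1$. The recursion
$p_j=2Qx_j+ap_{j+1}$, whose terms have equal signs for $j\ge1$, shows that
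$|p_j|$ is nonincreasing there. So \eqref{eq:kkt} holds and this is the optimal
packet. It follows that $|x(k)|\le a^{M-1}\bar x$ for all $k\ge1$. The state
$\bar x$ is an equilibrium of the dropout-free loop, and $M-1$ dropouts move it
to $a^{M-1}\bar x$. Therefore
\[
 \Delta^\star=\frac{\mu\,a^{M-1}}{2H}.
\]
This is of order $\mu a^{M-2N}$ for $a>1$ and of order $\mu/N$ for $a=1$, in
agreement with Theorems~\ref{thm:hyp} and \ref{thm:circle}.
Table~\ref{tbl:scalar} gives values for $a=2$, $Q=\mu=1$ and $P=2$, which is the
Riccati weight for $r=2/7$.

\begin{table}[ht]
\caption{The earlier radius and the exact ultimate bound}
\label{tbl:scalar}
\begin{tabular}{|c||c|c|c|}\hline
$N$ & radius \eqref{eq:old} & $\Delta^\star$ for $M=N$ & $\Delta^\star$ for $M=1$\\\hline
$5$ & $>2.1$ & $1.3\times10^{-2}$ & $8.4\times10^{-4}$\\
$10$ & $>3.0$ & $4.2\times10^{-4}$ & $8.2\times10^{-7}$\\
$20$ & $>4.2$ & $4.1\times10^{-7}$ & $7.8\times10^{-13}$\\\hline
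\end{tabular}
\end{table}

As a second example, take a Riccati weight, $\bar w=0$ and
\[
 A=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad
 B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
For fixed $a>1$, Theorem~\ref{thm:hyp} gives
$\Delta^\star\asymp\mu N(N-M+1)a^{M-2N}$. For the double integrator $a=1$,
Theorem~\ref{thm:circle} gives $\Delta^\star\asymp\mu N^{-2}$ for every
$M\le N$. Compared with the first-order plant, a Jordan block thus worsens the
order outside the unit circle and improves it on the circle.

\section{Conclusion}
\label{sec:conclusion}
For every reachable single-input plant without disturbances, the ultimate bound
of $\ell^1/\ell^2$ PPC tends to zero as the horizon grows, at fixed sparsity
weight and with up to $N-1$ consecutive dropouts. For hyperbolic plants we found
its exact order, including the effect of disturbances, and bounded the support
of the packets independently of the horizon. For the other plants we proved
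polynomial bounds, which are exact in the case of
Theorem~\ref{thm:circle}(iii). We have not optimized the constants. The cases
left in Remark~\ref{rem:gap} remain open, as does the effect of quantizing the
packets.

\end{document}
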